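# ROBUST MULTI-AGENT REINFORCEMENT LEARNING OVER RANDOMLY HIJACKED LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized robust multi-agent reinforcement learning guards against a contaminated transition kernel, but it trusts the communication network. We contaminate the network as well. Each link of a known synchronous network is permanently taken over by an omniscient adversary, independently with probability $\rho<1/2$. The agents are honest, have private deterministic rewards, observe a common off-policy trajectory, and use no cryptography.

Let $\mathrm{dis}(p)$ be the probability that the network is disconnected when its links are merely deleted, independently with probability $p$, and let $z=4\rho(1-\rho)$. For every connected network, we prove that the smallest achievable probability that the hijacked links can defeat learning lies between $\mathrm{dis}(z)/8$ and $2\,\mathrm{dis}(z^c)$, where $c>0$ is an absolute constant.

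The upper bound is attained by an algorithm with no attack-induced bias. It uses the samples of a centralized learner plus one cover time. Each link carries four quantized reward tables plus an overhead that is quasi-polynomial in the number $N$ of agents. In particular, for every fixed $\rho<1/2$, edge connectivity $C_\rho\log N$ suffices, whatever the spectral gap or girth.

***Index Terms*—** Distributionally robust, decentralized learning, Byzantine links, network reliability, sum of squares

## 1. INTRODUCTION

In collaborative multi-agent reinforcement learning (MARL), each agent sees only its own reward, so the team must communicate to learn its objective. Attacks on the wireless channel motivate the multi-agent robust Q-learning (MARQ) algorithm of [1], which builds on [2]. MARQ applies Huber's contamination model [3] to the transition kernel, but its analysis assumes that every message arrives intact. In this paper, we apply the contamination model to the links too. We ask on which networks the team can still learn the optimal robust policy, and at what cost.

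Robust gossip methods [4, 5] handle malicious agents, but their guarantees depend on the spectrum of the network and allow a residual bias. Exact Q-learning under link attacks was obtained in [6]. It allows $F$ attacked links per round, which may move between rounds, and relies on $6F+1$ disjoint paths of length at most two. Classical reliable transmission requires the total number of faults to be below half the connectivity [7, 8].

A constant fraction of faults has been handled on particular networks, both for the random link faults considered here [8, 9] and for worst-case faults in the complete network [10]. If some agents may be abandoned, it has also been handled on expanders with exponential work [11] and efficiently on specially constructed networks [12]. When cost is ignored, transmission against general fault families is governed by a cut criterion [13], and comparisons between erasures and errors are known for linear codes [14]. These results do not give an efficient protocol for an arbitrary network. Without short cycles, almost every alternative route between two agents contains a hijacked link, so voting over routes fails.

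We make three contributions, all for known synchronous networks with honest agents. First, we give a deterministic transmission protocol of quasi-polynomial cost for every fixed $\rho<1/2$. Its failure probability is controlled by the probability of disconnection under link deletions, with no loss depending on $N$. Second, we use it to design a robust MARL algorithm that inherits the accuracy of a centralized learner. When each agent has at least two actions, the quasi-polynomial overhead is asymptotically smaller than one Q-table. Third, we prove a converse for all algorithms, which matches our guarantee on every network up to absolute constants, one of them in the exponent of the deletion rate.

## 2. PROBLEM MODEL

We use the learning model of [1]. There are $N\ge2$ agents, a finite state space $\mathcal S$, and a finite joint action space $\mathcal A=\prod_i\mathcal A^{(i)}$. Put $K=|\mathcal S||\mathcal A|$. Agent $i$ has a deterministic reward function $r^{(i)}:\mathcal S\times\mathcal A\to[0,1]$, and $\bar r=N^{-1}\sum_i r^{(i)}$.

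The uncertainty set at $(s,a)$ is $\{(1-R)\hat p^{s,a}+R\nu:\nu\in\Delta(\mathcal S)\}$, where $\hat p$ is unknown. For a discount factor $\gamma\in(0,1)$, the optimal robust action-value function solves

$$Q^*(s,a)=\bar r(s,a)+\gamma(1-R)\,\mathbb E_{s'\sim\hat p^{s,a}}V^*(s')+\gamma R\min_{s'}V^*(s'),\tag{1}$$

where $V^*(s)=\max_aQ^*(s,a)$. The right side of (1) is a $\gamma$-contraction in the sup norm.

A fixed behavior policy generates one trajectory from $\hat p$, so actions cannot be used for signaling. Every agent observes the states, the joint actions and its own rewards.

The agents communicate over a connected simple graph $\mathcal G=(\mathcal N,\mathcal E)$ known to all of them. In each synchronous round, a link carries at most one bit in each direction. Any number of rounds may take place between two transitions. A *cut* is the set $\partial U$ of links leaving a nonempty proper vertex set $U$. The edge connectivity $\lambda$ is the smallest size of a cut.

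Before learning starts, each link joins an unknown set $B$ independently with probability $\rho\in(0,1/2)$, where $\rho$ is known. An adversary chooses every bit delivered over $B$. It has unlimited computing power. It knows the instance and the whole history, including private states and past coin flips, but not future coin flips.

An algorithm **tolerates** $B$ if, on every instance satisfying Assumption 1 below and under every attack on $B$, with probability greater than $1/2$ all agents output tables at sup-distance less than $1/4$ from $Q^*$. Note that the instance may be chosen after $B$. Define

$$\mathrm{fail}(\rho)=\min_{\text{algorithms}}\ \mathbb P(B\text{ is not tolerated}).$$

We compare this with $\mathrm{dis}(p)$, the probability that deleting each link independently with probability $p$ disconnects $\mathcal G$. Throughout, $z=4\rho(1-\rho)\in(0,1)$, and $C_\rho$ denotes constants that depend only on $\rho$.

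## 3. LINK-ROBUST MULTI-AGENT Q-LEARNING

### 3.1. Algorithm and guarantees

The algorithm rests on the following theorem, which is our main result.

**Theorem 1** (Reliable Transmission). *There is an absolute constant $c>0$ with the following property. For every connected $\mathcal G$ and every $\rho\in(0,1/2)$, there are a deterministic protocol* SEND *and a family $\mathcal B$ of link sets such that*

$$\mathbb P(B\notin\mathcal B)\le\min\{2\,\mathrm{dis}(z^c),\ 8Nz^{c\lambda}\}.\tag{2}$$

*For every $B\in\mathcal B$, the graph $\mathcal G-B$ is connected, and* SEND *correctly delivers a bit from any agent to any other under every attack on $B$. Its rounds and its computation, including its construction, are at most*

$$\Lambda=\exp(C_\rho\log^5N).$$

By (2), edge connectivity $\lambda\ge C_\rho\log N$ gives failure probability at most $1/N$. The expected number of hijacked links is at least $\rho N\lambda/2$, whereas the classical worst-case guarantee covers fewer than $\lambda/2$.

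For learning, we make two assumptions.

**Assumption 1.** *The state-action chain of the behavior policy is uniformly ergodic, with mixing time $t_{\rm mix}$ and smallest stationary probability $\mu_{\min}>0$.*

Under this assumption, all pairs are visited within $T_0=O(t_{\rm mix}\mu_{\min}^{-1}\log(4K/\delta))$ steps with probability at least $1-\delta$ [15].

**Assumption 2.** *The agents share a deterministic centralized learner $\mathcal L$. Given any reward table with entries in $[0,1]$ and $T_c$ consecutive transitions from any initial state, it estimates the corresponding solution of (1) to sup-norm error $\epsilon$ with probability at least $1-\delta$.*

For example, robust Q-learning [2] satisfies Assumption 2 with

$$T_c=\widetilde O\Big(\frac1{\mu_{\min}(1-\gamma)^5\epsilon^2}+\frac{t_{\rm mix}}{\mu_{\min}(1-\gamma)}\Big).$$

Sending whole tables by SEND would multiply their cost by $\Lambda$. We instead send them unprotected and use SEND only to compare fingerprints, following the idea of dispute control [16].

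Fix $\epsilon,\delta\in(0,1)$ and put

$$q=\Big\lceil\log_2\frac1{\epsilon(1-\gamma)}\Big\rceil,\quad w=q+\lceil\log_2N\rceil+1,\quad M=|\mathcal E|,\quad h=w\lceil K/M\rceil.$$

Let $\mathbb F$ be a field of characteristic two with $2Mh/\delta\le|\mathbb F|<4Mh/\delta$. The *fingerprint* of a bit string $(b_0,\dots,b_{h-1})$ at $\xi\in\mathbb F$ is $\sum_jb_j\xi^j$. To *announce* a value is to deliver it to all other agents by SEND.

---

**Algorithm 1** Link-Robust Multi-Agent Q-learning

**Initialization:** set of exposed links $X=\emptyset$.

1. Follow the trajectory until every pair $(s,a)$ has occurred. Agent $i$ splits the integer table $\lfloor2^qr^{(i)}\rfloor$ into $M$ blocks of $\lceil K/M\rceil$ entries, padding with zeros.
2. **For** each block, **repeat** the following attempt **until** it adds no link to $X$:
   - (a) Choose a rooted spanning tree of $\mathcal G-X$ by a fixed rule. Add the agents' blocks toward the root, entrywise modulo $2^w$, and send the total back down.
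   - (b) The root then draws a uniform $\xi\in\mathbb F$ and announces it.
   - (c) Each agent announces the fingerprint of every string it sent or received in (a).
   - (d) Add to $X$ every link whose two ends announce different fingerprints for the same transmission.
3. Each agent divides the totals by $N2^q$ and runs $\mathcal L$ with this reward table on the next $T_c$ transitions.

**Output:** the table returned by $\mathcal L$.

---

**Theorem 2** (Finite-time Guarantee). *Under Assumptions 1 and 2, fix $B\in\mathcal B$ and any attack on $B$. With probability at least $1-3\delta$, Algorithm 1 uses at most $T_0+T_c$ transitions and all agents output the same table $\widehat Q$, with*

$$\|\widehat Q-Q^*\|_\infty\le2\epsilon.$$

*Each link carries at most $4Kw+\Lambda\,\mathrm{poly}(N)\,(w+\log(K/\delta))$ bits in total. Step 2 takes $(K+\Lambda)\,\mathrm{poly}(N,w,\log(K/\delta))$ operations.*

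If every agent has at least two actions, then $K\ge2^N$, so $\Lambda=K^{o(1)}$ for fixed $\rho$. For large $N$, the total traffic on a link is then a constant number of tables, whereas MARQ exchanges a table at every transition.

Since the tables are identical, a common tie-breaking rule gives all agents the same greedy joint policy. Its action at each state is within $4\epsilon$ of maximizing $Q^*$. By contraction, its robust value is within $4\epsilon/(1-\gamma)$ of optimal.

*Proof of Theorem 2, given Theorem 1.* All announcements are correct, so the agents agree on $X$. A mismatch can occur only on a hijacked link. Hence $X\subseteq B$, and the tree in step 2(a) always exists. Each rejected attempt exposes a new link, so there are at most $2M$ attempts.

Suppose a string is altered in some attempt. The point $\xi$ is drawn afterwards, so the two fingerprints of this string agree with probability at most $h/|\mathbb F|\le\delta/(2M)$. Thus all accepted totals are correct with probability at least $1-\delta$.

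In that case, every agent holds the same nonrandom reward table, within $2^{-q}$ of $\bar r$. By contraction, the corresponding solution of (1) is within $2^{-q}/(1-\gamma)\le\epsilon$ of $Q^*$. A union bound with the cover-time event and the success event of $\mathcal L$ proves the first claim.

Step 2(a) sends at most $2h$ bits over a link per attempt, and hence at most $4Kw+4Mw$ in total. Each attempt computes and announces $O(N)$ field elements. The cost bounds follow. □

We now prove Theorem 1. Section 3.2 gives a decoder for graphs whose hijacked edges are spectrally in the minority. Section 3.3 finds, in an arbitrary graph, pieces on which this is likely. Section 3.4 contracts the pieces and repeats.

### 3.2. Decoding when most routes are hijacked

Let $H$ be a connected loopless multigraph with $n\ge2$ vertices, $m$ edges, degree vector $d$ and $D=\mathrm{diag}(d)$. For an edge $e=ii'$, write $\nabla_ef=f_i-f_{i'}$, with either orientation. For edge weights $y$, define the symmetric matrix $L(y)$ by $f^\top L(y)f=\sum_ey_e(\nabla_ef)^2$. Put $L=L(\mathbf 1)$ and $L_B=L(\mathbf 1_B)$.

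We say that $H$ has *gap at least $g$* if

$$L\succeq g\big(D-dd^\top/(2m)\big).\tag{3}$$

Equivalently, the second smallest eigenvalue of its normalized Laplacian is at least $g$.

**Lemma 1.** *Fix a rational $\alpha\in(0,1/2)$, and let $H$ have gap at least $g\in(0,1]$. Put*

$$\kappa=(1-2\alpha)g/2,\qquad \ell=\lceil\kappa^{-1}\log(16m^2)\rceil.$$

*Suppose that $u$ sends the same bit to $v\ne u$ along every walk of length at most $2\ell$, and that every walk avoiding $B$ delivers it correctly. If $L_B\preceq\alpha L$, then $v$ can recover the bit deterministically in time $(2m)^{O(\ell)}$, without knowing $B$.*

Two sets that satisfy the spectral condition cannot together block all short walks from $u$ to $v$. We prove this by sums of squares, so that a convex program can replace the search over fault sets. This use of proofs as algorithms follows [17], and was applied to expander codes in [18].

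*Proof.* **The decoder.** Introduce a variable $x_e$ for each edge, meant to indicate that $e$ is intact. Work with real polynomials modulo $x_e^2=x_e$. Write $x_F=\prod_{e\in F}x_e$, and let $|p|$ be the Euclidean norm of the coefficients of $p$.

Let $\mathcal U$ be the span of the $x_F$ for which $F$ is the edge set of a walk from $u$ of length at most $2\ell$. This includes $x_\emptyset=1$. Let $\mathcal V$ be the span of $\mathcal U$ and all the spaces $x_e\mathcal U$. For $f\in\mathcal U^n$, define

$$\Psi(f)=f^\top\big(\alpha L-L(\mathbf 1-x)\big)f.$$

Put $\Gamma=2^{\ell+1}$ and $\eta=1/(100\,\ell m^4\Gamma^2)$. Call a bit $b$ *feasible* if some linear functional $\widetilde{\mathbb E}$, defined on the span of products of two elements of $\mathcal V$, satisfies:

- **(i)** $\widetilde{\mathbb E}1=1$, and $|\widetilde{\mathbb E}x_F|\le2$ for all monomials in its domain;
- **(ii)** $\widetilde{\mathbb E}p^2\ge-\eta|p|^2$ for all $p\in\mathcal V$;
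- **(iii)** $\widetilde{\mathbb E}\Psi(f)\ge-\eta\sum_i|f_i|^2$ for all $f\in\mathcal U^n$;
- **(iv)** $|\widetilde{\mathbb E}x_F|\le\eta$ whenever a walk with edge set $F$ delivered $1-b$.

These are linear and semidefinite constraints of total size $(2m)^{O(\ell)}$ on the numbers $\widetilde{\mathbb E}x_F$, $F\ne\emptyset$.

For the true bit, evaluation at $x=\mathbf 1-\mathbf 1_B$ satisfies them with $\eta$ replaced by $0$ and with all values in $\{0,1\}$. The feasible set therefore contains a ball of radius $(2m)^{-O(\ell)}$, and the ellipsoid method finds a feasible point in the stated time [19]. It remains to show that the false bit is infeasible. Suppose that $\widetilde{\mathbb E}$ satisfies (i)–(iv) for the false bit.

**A symbolic random walk.** Set $y_e=x_e$ for $e\notin B$ and $y_e=0$ for $e\in B$. Define

$$W=I-\tfrac12D^{-1}L(y),\qquad \varphi^t=W^t\mathbf 1_u/d_u,\qquad f^t=\varphi^t-\mathbf 1/(2m).$$

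Since $W\mathbf 1=\mathbf 1$ and $d^\top W=d^\top$, we have $f^{t+1}=Wf^t$ and $d^\top f^t=0$. In coordinates,

$$\varphi_i^{t+1}=\varphi_i^t-\frac1{2d_i}\sum_{e=ii'}y_e(\varphi_i^t-\varphi_{i'}^t).$$

By induction, $\varphi_i^t$ is a combination of monomials $x_F$, where $F$ is the edge set of a walk from $u$ to $i$ that avoids $B$ and has length at most $2t$. Indeed, the term $y_e\varphi^t_{i'}$ appends one crossing of $e$, and $y_e\varphi^t_i$ appends a crossing and a return.

The largest $\ell_1$-norm of the coefficients of a coordinate at most doubles in each step. Thus, for $t\le\ell$, the polynomials $\varphi_i^t$ and $f_i^t$ lie in $\mathcal U$ and have coefficient $\ell_1$-norm at most $\Gamma$. All walks that appear in $\varphi_v^\ell$ delivered the true bit, so (iv) gives

$$|\widetilde{\mathbb E}\varphi_v^\ell|\le\Gamma\eta.\tag{4}$$

**The walk mixes.** Let $\Phi(f)=\sum_id_if_i^2$. Fix $f=f^t$ with $t<\ell$, and put $\beta_{i,e}=y_e(f_i-f_{i'})$ for $e=ii'$. The real matrix

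$$A=(\alpha L-L_B)+(1-2\alpha)\Big(L-g\big(D-dd^\top/(2m)\big)\Big)$$

satisfies $0\preceq A\preceq L$. We claim the polynomial identity

$$\begin{aligned}2\big[(1-\kappa)\Phi(f)-\Phi(Wf)\big]={}&\sum_i\frac1{2d_i}\sum_{\{e,e'\}\text{ at }i}(\beta_{i,e}-\beta_{i,e'})^2+\sum_{e\in B}\big((1-x_e)\nabla_ef\big)^2\\&+\sum_i(A^{1/2}f)_i^2+\Psi(f).\end{aligned}\tag{5}$$

To verify it, expand $\Phi(Wf)$. The left side becomes

$$\Big[f^\top L(y)f-\frac12\sum_i\frac{(L(y)f)_i^2}{d_i}\Big]+\Big[f^\top L(y)f-2\kappa\Phi(f)\Big].$$

The first bracket equals the first sum in (5), because $y_e^2=y_e$ and $(L(y)f)_i=\sum_e\beta_{i,e}$. The second bracket equals the other three terms, because $d^\top f=0$ and

$$y_e=1-(1-x_e)-\mathbf 1_{e\in B}+\mathbf 1_{e\in B}(1-x_e)^2.$$

Every polynomial squared in (5) lies in $\mathcal V$. Apply (ii) and (iii), using $n\le2m$ and $\|A\|\le2m$. The four terms on the right have $\widetilde{\mathbb E}$-values at least $-\Gamma^2\eta$ times $8m$, $16m$, $4m^2$ and $2m$, respectively. Hence

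$$\widetilde{\mathbb E}\Phi(f^{t+1})\le(1-\kappa)\,\widetilde{\mathbb E}\Phi(f^t)+15m^2\Gamma^2\eta.$$

Since $\Phi(f^0)=1/d_u-1/(2m)\le1$, iteration gives

$$\widetilde{\mathbb E}\Phi(f^\ell)\le\frac1{16m^2}+15\ell m^2\Gamma^2\eta.\tag{6}$$

**Contradiction.** We also have

$$\Phi(f^\ell)=\sum_{i\ne v}d_i(f_i^\ell)^2+(d_v-1)(f_v^\ell)^2+(\varphi_v^\ell)^2-\frac{\varphi_v^\ell}{m}+\frac1{4m^2}.$$

By (ii) and (4), $\widetilde{\mathbb E}\Phi(f^\ell)\ge1/(4m^2)-3m\Gamma^2\eta$. Together with (6), this gives

$$\frac3{16m^2}\le18\ell m^2\Gamma^2\eta=\frac{18}{100m^2},$$

which is false. □

### 3.3. Finding decodable pieces

A random set $B$ is likely to satisfy $L_B\preceq\alpha L$ when every edge has small effective resistance. Recall that the effective resistance of an edge $uv$ is $\psi_u-\psi_v$, where $L\psi=\mathbf 1_u-\mathbf 1_v$.

The next lemma obtains small resistances and a gap at the same time. It uses the sparse certificates of [20] and the relation between mild expansion and resistance from [21]. Write $J(s)=\lfloor\log_2(2s)\rfloor$.

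**Lemma 2.** *Suppose a loopless multigraph has $n\ge2$ vertices, at least $n/2$ of which have degree at least an integer $k\ge1$. In deterministic polynomial time, one can find at most $7n/8$ vertex-disjoint connected subgraphs that cover its vertices and have the following property. Each is a single vertex, or it has gap at least $10^{-4}J(n)^{-2}$ and all its edges have effective resistance at most $C_0/k$ within it. The constant $C_0$ is absolute.*

*Proof.* **Construction.** Extract $k$ maximal forests one after another, each from the edges not yet taken, and keep only their union. If an edge at a vertex is discarded, maximality implies that every forest has an edge at that vertex. So vertices of degree at least $k$ retain degree at least $k$, and at least $kn/4$ edges are kept. Any $s$ vertices now span at most $k(s-1)$ edges.

Start with the whole vertex set as one piece. Call a cut of a piece *sparse* if its smaller side has $s$ vertices and it has fewer than

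$$\frac{ks}{24}\Big(\frac1{J(s)^2}+\frac1{J(n)}\Big)$$

edges. A disconnected piece has an empty, hence sparse, cut and is split along it. In a connected piece with at least two vertices, test the following cuts:

- the threshold cuts of the potential $\psi$ of each edge;
- a cut from the Cheeger sweep algorithm [22], whose conductance is at most $2\sqrt g$, where $g$ is the gap of the piece.

Here conductance is the size of the cut divided by the smaller of the degree sums of its two sides. If a tested cut is sparse, delete its edges and split the piece. Stop when no piece can be split.

**Number of pieces.** Charge the edges of each deleted cut equally to the vertices of its smaller side. Between successive charges to one vertex, $s$ at least halves. The values $J(s)$ at those charges are therefore distinct integers in $[1,J(n)]$. The total charge to a vertex is at most $(k/24)(\pi^2/6+1)\le k/8$.

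At least $kn/8$ edges survive. If there are $n'$ pieces, they contain at most $k(n-n')$ edges. Hence $n'\le7n/8$.

**Gap.** Let $U$ be the side with fewer vertices of the Cheeger cut of a final piece. This cut is not sparse, so the degree sum of $U$ is at most

$$2k|U|+|\partial U|\le49J(n)|\partial U|.$$

Thus $2\sqrt g\ge1/(49J(n))$, which gives the gap bound.

**Resistance.** Consider an edge $uv$ of a final piece with $r$ vertices. Its potential $\psi$ is largest at $u$ and smallest at $v$. Start from $\theta=\psi_u$ and let $U=\{i:\psi_i\ge\theta\}$.

As long as $|U|\le r/2$, the set $U$ contains $u$ but not $v$. The potential drops along the edges of $\partial U$ are then positive and sum to one, so at least half of them are at most $2/|\partial U|$. Lower $\theta$ by $2/|\partial U|$. This adds at least $|\partial U|/2$ edges to those spanned by $U$. Repeat until $|U|>r/2$.

At a step that starts with $J(|U|)=j$, we have $|\partial U|\ge k2^{j-1}/(24j^2)$, and $U$ spans fewer than $k2^j$ edges. There are therefore at most $1+96j^2\le97j^2$ such steps. Each lowers $\theta$ by at most $96j^2/(k2^j)$. The total decrease is at most $C_1/k$, where

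$$C_1=97\cdot96\sum_{j\ge1}j^42^{-j}<\infty.$$

So more than half of the vertices have potential at least $\psi_u-C_1/k$. By symmetry, more than half have potential at most $\psi_v+C_1/k$. Some vertex has both properties, and hence $\psi_u-\psi_v\le2C_1/k$. □

To apply Lemma 2 repeatedly, we need large degrees after contraction. The *quotient* of $\mathcal G$ by a partition has one vertex for each part and one edge for each link between different parts.

**Lemma 3.** *Consider a quotient of $\mathcal G$ with $n\ge2$ vertices. Let $k$ be the largest integer such that at least $n/2$ of its vertices have degree at least $k$. If $p\in(0,1)$ and $\mathrm{dis}(p)\le1/2$, then*

$$p^k\le\mathrm{dis}(p),\qquad np^k\le8\,\mathrm{dis}(p).$$

*Proof.* There are $n'>n/2$ vertices of degree at most $k$. Attach private dummy edges to make their degrees exactly $k$, and delete every edge independently with probability $p$. Let $Z$ count those among the $n'$ vertices that lose all their edges. If $Z>0$, then $\mathcal G$ is disconnected. This proves the first bound.

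Let $m_{ii'}$ count the edges incident to both $i$ and $i'$, so that $m_{ii}=k$ and $\sum_{i'}m_{ii'}\le2k$. Convexity gives $p^{-t}\le1+(t/k)p^{-k}$ for $0\le t\le k$. Therefore

$$\mathbb EZ^2=\sum_{i,i'}p^{2k-m_{ii'}}\le(\mathbb EZ)^2+2\,\mathbb EZ.$$

By Cauchy–Schwarz, $\mathrm{dis}(p)\ge\mathbb P(Z>0)\ge\mathbb EZ/(\mathbb EZ+2)$. It follows that $n'p^k=\mathbb EZ\le4\,\mathrm{dis}(p)$. □

### 3.4. Proof of Theorem 1

**The hierarchy.** Start from the partition of $\mathcal N$ into singletons. Suppose the partition at level $j$ has $n_j\ge2$ parts. Define $k_j$ from its quotient as in Lemma 3, and note that $k_j\ge\lambda\ge1$. Apply Lemma 2 to the quotient, and merge the parts in each piece to form level $j+1$.

Since $n_{j+1}\le7n_j/8$, a single part remains after $O(\log N)$ levels. The hierarchy depends only on $\mathcal G$, so each agent can compute it, and it is independent of $B$.

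Put $\alpha_0=(1+2\rho)/4$, and fix a rational $\alpha\in[\alpha_0,1/2)$. Let $\mathcal B$ consist of the sets $B$ for which $L_B\preceq\alpha L$ holds in every nontrivial piece at every level.

**The protocol.** Let $B\in\mathcal B$. Suppose inductively that agents in the same level-$j$ part can exchange a bit correctly at cost $\Lambda_j\ge1$. This is trivial for $j=0$.

Consider a sender and a receiver in different level-$j$ parts of one piece. They use the walks of Lemma 1 in that piece, one after another, on a fixed schedule. An edge of a walk is an actual link. Within each part that the walk visits, the level-$j$ protocol moves the bit to the agent at the next link, or to the receiver. Every walk that avoids $B$ delivers the correct bit, so the receiver can decode by Lemma 1.

We have $m\le N^2$, and by Lemma 2 we may take $\ell\le C_\rho\log^3N$. Hence $\Lambda_{j+1}\le\exp(C_\rho\log^4N)\Lambda_j$, which gives the stated $\Lambda$. Each piece also remains connected after removing $B$, since $L-L_B\succeq(1-\alpha)L$. By induction on the level, $\mathcal G-B$ is connected.

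**Failure probability.** We argue as in spectral sparsification [23]. The matrix Chernoff bound [24, Theorem 1.1] gives the following. Suppose independent positive semidefinite $r\times r$ matrices have norm at most $\tau$, and their sum has mean $\rho\,\mathrm{Id}$. Then the sum has norm at least $\alpha_0$ with probability at most $re^{-I(\rho)/\tau}$, where

$$I(\rho)=\alpha_0\log(\alpha_0/\rho)-\alpha_0+\rho.$$

In a piece at level $j$, apply this on the space $\mathbf 1^\perp$ to the matrices

$$\mathbf 1_{e\in B}\,L^{-1/2}(\mathbf 1_i-\mathbf 1_{i'})(\mathbf 1_i-\mathbf 1_{i'})^\top L^{-1/2},\qquad e=ii'.$$

The norm of each is at most the effective resistance of $e$, and hence at most $C_0/k_j$.

The ratio $I(\rho)/\log(1/z)$ is positive and continuous on $(0,1/2)$. It tends to $1/4$ as $\rho\to0$ and to $1/16$ as $\rho\to1/2$. So there is an absolute constant $c>0$ with $I(\rho)/C_0\ge9c\log(1/z)$ for all $\rho$. Put $p=z^c$. Summing over pieces and levels,

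$$\mathbb P(B\notin\mathcal B)\le\sum_jn_jp^{9k_j},\tag{7}$$

where the sum is over the levels with $n_j\ge2$.

Since $k_j\ge\lambda$ and $\sum_jn_j\le8N$, the right side is at most $8Nz^{c\lambda}$. If $\mathrm{dis}(p)>1/2$, the other bound in (2) is trivial. Otherwise, Lemma 3 gives

$$n_jp^{9k_j}=\frac{(n_jp^{k_j})^2\,p^{7k_j}}{n_j}\le\frac{64\,\mathrm{dis}(p)^9}{n_j}.$$

The geometric decrease of $n_j$ gives $\sum_j1/n_j\le4$. Thus (7) is at most $256\,\mathrm{dis}(p)^9\le\mathrm{dis}(p)$. □

## 4. LOWER BOUND

We now show that surviving random deletions is necessary, even with unlimited samples, communication and computation.

**Theorem 3** (Characterization). *For every connected $\mathcal G$ and every $\rho\in(0,1/2)$,*

$$\tfrac18\,\mathrm{dis}(z)\le\mathrm{fail}(\rho)\le2\,\mathrm{dis}(z^c).\tag{8}$$

Both $z$ and $z^c$ range over $(0,1)$ as $\rho$ ranges over $(0,1/2)$. For any sequence of networks, (8) therefore gives two exact equivalences:

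- $\mathrm{fail}(\rho)\to0$ for some fixed $\rho>0$ if and only if $\mathrm{dis}(p)\to0$ for some fixed $p>0$.
- $\mathrm{fail}(\rho)\to0$ for every fixed $\rho<1/2$ if and only if $\mathrm{dis}(p)\to0$ for every fixed $p<1$.

In both cases, Algorithm 1 achieves the vanishing failure probability.

The proof combines the classical simulation argument [7, 13] with the information-percolation comparison of [25, 26], which we reprove in the form needed.

*Proof.* The upper bound follows from Theorems 1 and 2 with $\epsilon=1/9$ and $\delta=1/7$. For the lower bound, fix an algorithm, and let $\zeta$ be the probability that it does not tolerate $B$.

**Two tolerated sets cannot cover a cut.** Suppose that $B_0$ and $B_1$ are tolerated and $\partial U\subseteq B_0\cup B_1$. We may assume $|U|\ge N/2$. Fix an agent $i\notin U$.

For $b\in\{0,1\}$, consider an instance with one state, binary local actions and a uniform behavior policy. Agents in $U$ receive reward $\mathbf 1\{a^{(i)}=b\}$, and the others receive zero. Then

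$$Q_b^*(a)=\frac{|U|}N\Big(\mathbf 1\{a^{(i)}=b\}+\frac\gamma{1-\gamma}\Big),\qquad \|Q_0^*-Q_1^*\|_\infty\ge\frac12.$$

On a common trajectory, run one copy of the agents outside $U$ and two copies of the agents in $U$, one for each $b$. Give every message entering $U$ to both copies. For messages leaving $U$, deliver those of copy 1 on $\partial U\cap B_0$, and those of copy 0 on $\partial U\setminus B_0$.

If copy 0 is real and the adversary simulates copy 1, this is an attack on $B_0$ in instance 0. With the roles reversed, it is an attack on $B_1$ in instance 1. The output of agent $i$ has the same law in both cases. It would have to lie in each of two disjoint sets with probability greater than $1/2$, which is impossible.

**Recovering signs.** Give the vertices independent uniform signs $\sigma_i$, independent of $B$. For each link $e=ii'$, observe

$$Y_e=\sigma_i\sigma_{i'}(-1)^{\mathbf 1_{e\in B}}.$$

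Two different fault sets that are consistent with $Y$ differ by a cut, so at most one of them is tolerated. Selecting it recovers $B$ with probability at least $1-\zeta$. Since $\mathcal G$ is connected, this also recovers $\sigma$ up to a global sign. For every vertex set $F$ of even size, the product $\sigma_F=\prod_{i\in F}\sigma_i$ therefore satisfies

$$\mathbb E\,\mathrm{Var}(\sigma_F\mid Y)\le4\zeta.\tag{9}$$

**Replacing errors by deletions.** Put $\theta=1-2\rho$, so that $z=1-\theta^2$. One link at a time, replace $Y_e$ by an observation that reveals $\sigma_i\sigma_{i'}$ with probability $\theta^2$ and is erased otherwise. We show that this cannot increase the left side of (9).

Condition on all other observations. Let $\mu$ be the conditional mean of $\sigma_i\sigma_{i'}$, and let $\chi$ be its conditional covariance with $\sigma_F$. Observing a two-valued variable reduces the expected variance of $\sigma_F$ by their squared covariance divided by the variance of that variable. The reductions from the old and new observations are therefore

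$$\frac{\theta^2\chi^2}{1-\theta^2\mu^2}\qquad\text{and}\qquad\frac{\theta^2\chi^2}{1-\mu^2}.$$

The second is at least the first. Both reductions are zero when $\mu^2=1$. Hence (9) still holds after all links have been replaced.

Now average over a uniformly random even set $F$. The revealed links form a disconnected graph with probability $\mathrm{dis}(z)$. In that event, fix one of its components. The set $F$ meets it in an odd number of vertices with probability $1/2$. Flipping all signs in the component then preserves the observations and negates $\sigma_F$, so the conditional variance of $\sigma_F$ is one. Thus $\mathrm{dis}(z)/2\le4\zeta$. □

## 5. CONCLUSION

On every known synchronous network with honest agents, randomly hijacked links are equivalent to randomly deleted links in the sense of (8). When the network survives deletions at rate $z^c$, the agents can learn a common near-optimal robust policy with the samples of a centralized learner plus one cover time. The attack causes no bias, and the decoding overhead is additive and quasi-polynomial in $N$.

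The guarantees are theoretical. The constant $c$ is small, and we have not made $\Lambda$ polynomial. It remains open whether polynomial cost is possible on every network, and whether an efficient algorithm can reach the exact contamination threshold of every network. Malicious agents and unknown topologies are outside our model.
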